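\documentclass[journal,onecolumn,10pt]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm,cite}
\newtheorem{thm}{Theorem}
\newtheorem{cor}{Corollary}
\newcommand{\bL}{\mathbf{L}}
\newcommand{\bI}{\mathbf{I}}
\newcommand{\bSig}{\mathbf{\Sigma}}
\newcommand{\bx}{\mathbf{x}}
\newcommand{\by}{\mathbf{y}}
\newcommand{\bv}{\mathbf{v}}
\newcommand{\tr}{\operatorname{trace}}
\newcommand{\aup}{\overline{\alpha}}
\newcommand{\alo}{\underline{\alpha}}
\newcommand{\aom}{\alpha_{\mathrm{OM}}}

\begin{document}

\title{A Tight Scaling Law for the Optimal Parameter of\\ Graph Laplacian Regularizer}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
The known scaling law of graph Laplacian regularizer describes a parameter that balances two terms of an upper bound on the mean squared error (MSE). This paper determines the scaling law of the parameter that minimizes the MSE itself. For every connected graph and every signal-to-noise ratio (SNR), we give upper and lower envelopes that hold under arbitrary noise covariance, and we show that both are attained on that graph up to an absolute constant. For a fixed signal, the optimal parameter is proportional to the noise power, rather than the noise amplitude, at both ends of the SNR range. We also count its abrupt boosts. On graphs with $n\ge3$ nodes and Laplacian condition number at most $K>4$, the largest possible number of jumps of the optimal parameter is $\Theta(\min\{n,K^{1/4}\})$. The results are applied to multiple-sampled, band-limited, and random graph signals, and the law for random signals on large lattices is derived in every dimension.
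\end{abstract}

\begin{IEEEkeywords}
graph signal processing, mean squared error, regularization parameter, scaling law
\end{IEEEkeywords}

\section{Introduction}

Graph Laplacian regularizer (GLR) is a standard penalty for denoising and learning on graphs \cite{Shuman,Belkin}. Its effect is controlled by one parameter $\alpha$, which trades bias against variance. Chen and Liu \cite{ChenLiu} related $\alpha$ to a noise-to-signal amplitude ratio $\theta$ and to the extreme nonzero Laplacian eigenvalues $\lambda_2$ and $\lambda_n$. They matched the bias and variance terms of an upper bound on the mean squared error (MSE), and obtained the orders $\theta/\lambda_n$, $\sqrt{\theta/(\lambda_2\lambda_n)}$ and $\theta/\lambda_2$ at high, moderate and low signal-to-noise ratio (SNR). From these orders they predicted an abrupt boost of the optimal parameter. Their theorem does not locate the minimizer of the MSE, and the link between the two parameters is made by experiments.

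Later work on graphs treats closer surrogates of the MSE \cite{GGLR}, node-dependent weights \cite{Yang}, worst-case recovery under deterministic error bounds \cite{Foucart}, and the exact risk under white noise \cite{Meng}. For ridge and Tikhonov regularization, the first-order analysis of the risk is classical \cite{Hoerl} and is used numerically in \cite{Timmermans}. A rule that depends on the signal only through the SNR is derived from a lower bound on the risk in \cite{Benvenuto}. Risk and cross-validation curves can have several local minima \cite{Yilmaz,Stephenson,Timmermans}, and \cite{Stephenson} rules this out for cross-validation under conditions that include a nearly flat spectrum. To our knowledge, neither the range of the MSE minimizer at a given SNR nor the number of its jumps has been determined.

This paper determines both up to absolute constants. Theorem \ref{thm_law} is a two-sided scaling law for the MSE minimizer that is tight on every graph at every SNR. Theorem \ref{thm_jump} shows that there can be many boosts, and that their maximal number is governed by the fourth root of $\lambda_n/\lambda_2$. We then revisit the three signal models of \cite{ChenLiu} and evaluate the optimal parameter on lattices. All proofs are collected in the appendices.

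Let $\mathcal G$ be a connected undirected graph on $n\ge2$ nodes with edge set $\mathcal E$ and weights $W_{ij}>0$. Its Laplacian $\bL$ is the symmetric matrix whose quadratic form is the GLR,
\[
\bx^T\bL\bx=\sum_{(i,j)\in\mathcal E}W_{ij}(x_i-x_j)^2 .
\]
The eigenvalues of $\bL$ are $0=\lambda_1<\lambda_2\le\dots\le\lambda_n$, with orthonormal eigenvectors $\bv_1,\dots,\bv_n$. We write $\kappa=\lambda_n/\lambda_2$ for the condition number and $\bL^\dagger$ for the pseudoinverse. Sums and extrema over eigenvalue indices run over $2,\dots,n$.

\section{Scaling Law Analysis}

We observe $\by=\bx^*+\mathbf e$, where the noise $\mathbf e$ has zero mean and arbitrary covariance $\bSig$. The GLR estimator is
\[
\widehat\bx=\arg\min_{\bx}\ \|\by-\bx\|_2^2+\alpha\,\bx^T\bL\bx=(\bI+\alpha\bL)^{-1}\by .
\]
The value $\alpha=\infty$ is allowed and returns the average of $\by$ at every node. Put
\[
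h_i=\frac1{1+\alpha\lambda_i},\qquad q_i=1-h_i,\qquad
P_s=\sum_i(\bv_i^T\bx^*)^2,\qquad P_e=\sum_i\bv_i^T\bSig\bv_i .
\]
We assume $P_s,P_e>0$ and define
\[
\theta=\sqrt{\frac{P_e}{P_s}},\qquad a_i=\frac{(\bv_i^T\bx^*)^2}{P_s},\qquad b_i=\frac{\bv_i^T\bSig\bv_i}{P_e}.
\]
The pair of probability vectors $(a,b)$ is called the \emph{profile}. Every profile occurs at every $\theta$, as one sees from $\bx^*=\sum_i\sqrt{a_i}\,\bv_i$ and $\bSig=\theta^2\sum_ib_i\bv_i\bv_i^T$. Sweeping $\theta$ means rescaling the noise while the profile stays fixed.

Expanding the bias and the variance in the eigenbasis gives
\begin{equation}\label{eq_R}
\mathrm{MSE}(\alpha)=\mathbb E\|\widehat\bx-\bx^*\|_2^2=\bv_1^T\bSig\bv_1+P_sR(\alpha),
\qquad
R(\alpha)=\sum_ia_iq_i^2+\theta^2\sum_ib_ih_i^2 .
\end{equation}
For white noise, $\bSig=\sigma^2\bI$, our $\theta$ is the parameter of \cite{ChenLiu}.\footnote{For diagonal $\bSig$, \cite[Theorem 2]{ChenLiu} has the node variance $\sigma_i^2$ in place of $\bv_i^T\bSig\bv_i$. This needs correction when the node variances differ: the variance of $\widehat\bx$ tends to $\tr(\bSig)/n$, not $\sigma_1^2$, as $\alpha\to\infty$.} Let $\delta_i$ denote the unit mass at index $i$. The upper bound MSE-UB of \cite{ChenLiu} is then (\ref{eq_R}) with the profile $(\delta_n,\delta_2)$.

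An \emph{optimal parameter} $\alpha^*$ is any global minimizer of the MSE on $[0,\infty]$. We first record the elementary consequences of optimality.

\begin{thm}\label{thm_basic}
Every optimal parameter lies in $(0,\infty)$ and satisfies $F(\alpha^*)=\theta^2$, where
\begin{equation}\label{eq_F}
F(\alpha)=\frac{\sum_ia_iq_i^2h_i}{\sum_ib_iq_ih_i^2}
=\alpha\,\frac{\sum_ia_i\lambda_i^2h_i^3}{\sum_ib_i\lambda_ih_i^3}.
\end{equation}
Moreover,
\begin{equation}\label{eq_crude}
\theta^2\lambda_2/\lambda_n^2\ \le\ \alpha^*\ \le\ \theta^2\lambda_n/\lambda_2^2 .
\end{equation}
For a fixed profile and $\theta<\theta'$, every optimal parameter at $\theta$ is smaller than every optimal parameter at $\theta'$.
\end{thm}
\begin{proof}
See Appendix \ref{app_basic}.
\end{proof}

The bounds (\ref{eq_crude}) use only stationarity, and at intermediate $\theta$ they can be loose by a factor of order $\kappa$ or more. The tight law has to use global optimality, and it involves the whole spectrum. Define
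\begin{align*}
\aup(\theta)&=
\begin{cases}
\displaystyle\max_i\,\min\Big\{\frac{\theta^2\lambda_i}{\lambda_2^2},\ \sqrt{\frac{\theta}{\lambda_i\lambda_2}}\Big\}, & 0<\theta\le\frac12,\\[3mm]
\displaystyle\min\Big\{\frac{\theta^2\lambda_n}{\lambda_2^2},\ \frac{\theta}{\lambda_2\sqrt{1-\theta}}\Big\}, & \frac12<\theta<1,\\[3mm]
\theta^2\lambda_n/\lambda_2^2, & \theta\ge1,
\end{cases}\\[2mm]
\alo(\theta)&=
\begin{cases}
\theta^2\lambda_2/\lambda_n^2, & 0<\theta\le1,\\[1mm]
\displaystyle\max\Big\{\frac{\theta^2\lambda_2}{\lambda_n^2},\ \frac{\sqrt{\theta(\theta-1)}}{\lambda_n}\Big\}, & 1<\theta<2,\\[3mm]
\displaystyle\min_i\,\max\Big\{\frac{\theta^2\lambda_i}{\lambda_n^2},\ \sqrt{\frac{\theta}{\lambda_i\lambda_n}}\Big\}, & \theta\ge2.
\end{cases}
\end{align*}

\begin{thm}[tight scaling law]\label{thm_law}
Fix any connected graph $\mathcal G$ and any $\theta>0$.
\begin{enumerate}
\item[(i)] For every profile, every optimal parameter satisfies
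\[
\alo(\theta)/8\ \le\ \alpha^*\ \le\ 8\,\aup(\theta).
\]
\item[(ii)] There is a profile on $\mathcal G$ for which every optimal parameter is at least $\aup(\theta)/120$, and one for which every optimal parameter is at most $120\,\alo(\theta)$.
\item[(iii)] With $121$ in place of $120$, each bound in (ii) is also achieved under white noise, on some graph having the same distinct eigenvalues as $\mathcal G$.
\end{enumerate}
\end{thm}
\begin{proof}
See Appendix \ref{app_law}.
\end{proof}

By (ii), no bound on $\alpha^*$ in terms of the graph and $\theta$ can improve on (i) by more than an absolute factor. The theorem also shows where different powers of $\theta$ come from. For $\theta\le\min\{1/\kappa,1/2\}$ the upper envelope is quadratic. For $1/\kappa\le\theta\le1/2$ it lies between $\sqrt{\theta/(\lambda_2\lambda_n)}$, which is the moderate-SNR order of \cite{ChenLiu}, and $\theta/\lambda_2$. The latter order is reached only if $\bL$ has an eigenvalue of order $\lambda_2/\theta$. As $\theta$ approaches $1$, the envelope grows like $(1-\theta)^{-1/2}/\lambda_2$ until it saturates at order $\kappa/\lambda_2$.

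For an individual signal, the two ends of the SNR range can be described with exact constants.

\begin{cor}[fixed signal]\label{cor_fixed}
Let
\[
\alpha_{\rm H}=\frac{\tr(\bL\bSig)}{\|\bL\bx^*\|_2^2}=\theta^2\frac{\sum_ib_i\lambda_i}{\sum_ia_i\lambda_i^2},
\qquad
\alpha_{\rm L}=\frac{\tr((\bL^\dagger)^2\bSig)}{\bx^{*T}\bL^\dagger\bx^*}=\theta^2\frac{\sum_ib_i\lambda_i^{-2}}{\sum_ia_i\lambda_i^{-1}}.
\]
Then every optimal parameter satisfies
\[
|\log(\alpha^*/\alpha_{\rm H})|\le3\log(1+\kappa^2\theta^2),
\qquad
|\log(\alpha^*/\alpha_{\rm L})|\le3\log(1+\kappa^2/\theta^2).
\]
\end{cor}
\begin{proof}
See Appendix \ref{app_cor}.
\end{proof}

Thus $\alpha^*\sim\alpha_{\rm H}$ as $\theta\to0$ and $\alpha^*\sim\alpha_{\rm L}$ as $\theta\to\infty$. Both are quadratic in $\theta$. In particular, the low-SNR law $O(\theta/\lambda_2)$ of the order-matching parameter does not carry over to the MSE minimizer on any graph.

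We turn to the abrupt boost. For a fixed profile, call $\theta$ a \emph{jump level} if the optimal parameter is not unique. By Theorem \ref{thm_basic} and the stability property in Appendix \ref{app_basic}, these are exactly the discontinuities of $\theta\mapsto\alpha^*$. The \emph{size} of a jump is the ratio of the largest to the smallest optimal parameter.

\begin{thm}[number of boosts]\label{thm_jump}
The following statements hold.
\begin{enumerate}
\item[(i)] For every graph and profile there are at most $\min\{3n,\,20\kappa^{1/4}\}$ jump levels, and there are none if $\kappa\le4$. Every jump has size at most $\kappa^3$.
\item[(ii)] On every graph with $\kappa>4$, the profile $(\delta_n,\delta_2)$ has a jump at $\theta=1$. Its size is $r^2$, where $r>1$ solves $r+1/r=\kappa^{3/2}-3\kappa^{1/2}$. Hence $r^2\sim\kappa^3$ as $\kappa\to\infty$.
\item[(iii)] For all $n\ge3$ and $K>4$, some graph on $n$ nodes with $\kappa\le K$ has a profile with at least $\frac16\min\{n,K^{1/4}\}$ jump levels. If the number of nodes is unrestricted, at least $\frac16K^{1/4}$ jump levels can be obtained under white noise.
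\end{enumerate}
\end{thm}
\begin{proof}
See Appendices \ref{app_upper} and \ref{app_lower}.
\end{proof}

A single transition between a small and a large parameter is therefore not the general picture. The spectrum spans only $O(\log\kappa)$ octaves, but the number of boosts can be a power of $\kappa$. The extremal spectra are built from Gauss--Legendre nodes. There is a precedent for such behavior in Gaussian mixtures: with unit variances and means in $[-A,A]$, the number of modes can be of order $A^2$ \cite{Kashyap}. Our upper bound counts zeros by complex analysis, an approach used for such mixtures in \cite{Dytso}.

\section{Applications to Multiple-Sampled, Band-Limited, and Random Graph Signals}

We now specialize the analysis to the signal models of \cite{ChenLiu}. Suppose first that $\by$ is replaced by the average of $T$ independent observations of $\bx^*$.

\begin{cor}[multiple-sampled graph signals]\label{cor_multi}
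Let $\theta$ and $\alpha_{\rm H}$ refer to a single observation, and let $\alpha_T^*$ be optimal for the average. Then Theorem \ref{thm_law} holds for $\alpha^*_T$ with $\theta/\sqrt T$ in place of $\theta$, and
\[
|\log(T\alpha_T^*/\alpha_{\rm H})|\le3\kappa^2\theta^2/T .
\]
\end{cor}
\begin{proof}
See Appendix \ref{app_cor}.
\end{proof}

The optimal parameter thus decays like $1/T$, whereas order matching gives $1/\sqrt T$.

Next, suppose that $\bx^*$ lies in the span of $\bv_1$ and $\{\bv_j\}_{j\in\mathcal A}$ for a nonempty band $\mathcal A\subset\{2,\dots,n\}$.

\begin{cor}[band-limited graph signals]\label{cor_band}
Let $\lambda_{\mathcal A}=\min_{j\in\mathcal A}\lambda_j$ and $\theta\le1/2$. Then $\alpha^*\le8\aup_{\mathcal A}$, where
\[
\aup_{\mathcal A}=\max_i\,\min\Big\{\frac{\theta^2\lambda_i}{\lambda_{\mathcal A}^2},\ \sqrt{\frac{\theta}{\lambda_i\lambda_{\mathcal A}}}\Big\}.
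\]
For some signal in the band and some covariance with the given $\theta$, one has $\alpha^*\ge\aup_{\mathcal A}/8$.
\end{cor}
\begin{proof}
See Appendix \ref{app_cor}.
\end{proof}

At high SNR, then, the band affects the upper envelope only through its lowest nonzero frequency.

Finally, let $\bx^*$ be random and independent of the noise, with a constant mean vector and covariance $s^2\bI$, and let $\bSig=\sigma^2\bI$. In this model we average the MSE over $\bx^*$ as well. Then (\ref{eq_R}) holds with $P_s=(n-1)s^2$, $\theta=\sigma/s$ and $a_i=b_i=1/(n-1)$.

\begin{cor}[random graph signals]\label{cor_random}
The ratio $\alpha^*/\theta^2$ is nondecreasing in $\theta$, and
\[
\frac{\tr(\bL)}{\tr(\bL^2)}\ \le\ \frac{\alpha^*}{\theta^2}\ \le\ \frac{\tr((\bL^\dagger)^2)}{\tr(\bL^\dagger)} .
\]
The two bounds are its limits as $\theta\to0$ and $\theta\to\infty$, respectively.
\end{cor}
\begin{proof}
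See Appendix \ref{app_cor}.
\end{proof}

For random signals, the total boost beyond quadratic growth is therefore exactly the quotient of these two trace ratios.

\section{Analytical Performance Evaluation}

This section compares parameter choices by exact calculation; no simulations are used. The order-matching parameter $\aom$ of \cite[Theorem 3]{ChenLiu} is the positive solution of
\begin{equation}\label{eq_om}
\frac{\alpha\lambda_n(1+\alpha\lambda_2)}{1+\alpha\lambda_n}=\beta\theta ,
\end{equation}
where $\beta>0$ is a constant.

\begin{cor}[cost of order matching]\label{cor_cost}
For any fixed graph, profile and $\beta$,
\[
\lim_{\theta\to0}\frac{R(\aom)}{R(0)}=1+\beta^2\sum_ia_i\frac{\lambda_i^2}{\lambda_n^2},
\qquad
\lim_{\theta\to\infty}\frac{R(\aom)}{R(\infty)}=1+\frac1{\beta^2}\sum_ib_i\frac{\lambda_2^2}{\lambda_i^2}.
\]
\end{cor}
\begin{proof}
See Appendix \ref{app_cor}.
\end{proof}

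Both limits exceed $1$. So with $\beta$ fixed, order matching is worse than no regularization at sufficiently high SNR, and worse than plain averaging at sufficiently low SNR.

On large sparse graphs the two limits in Corollary \ref{cor_random} can be far apart. We describe the transition between them on the $d$-dimensional torus, which is the Cartesian product of $d$ cycles of length $M$ with unit weights.

\begin{thm}[lattices]\label{thm_torus}
Consider random graph signals on the $d$-dimensional torus. For fixed $\theta$, let $\alpha_d(\theta)\in[0,\infty]$ be any limit point of $\alpha^*$ as $M\to\infty$. Then
\[
\alpha_1(\theta)=\frac{\theta^2}{3-\theta^2}\quad(\theta<\sqrt3),
\qquad
\alpha_1(\theta)=\infty\quad(\theta\ge\sqrt3).
\]
For $d\ge2$, $\alpha_d(\theta)$ is finite. As $\theta\to\infty$, with constants depending only on $d$,
\[
\alpha_2=\Theta(e^{\theta^2/2}),\qquad
\alpha_3=\Theta(\theta^4),\qquad
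\alpha_4=\Theta(\theta^2\log\theta),\qquad
\alpha_d=\Theta(\theta^2)\quad(d\ge5).
\]
\end{thm}
\begin{proof}
See Appendix \ref{app_torus}.
\end{proof}

All these graphs have $\lambda_2=\Theta(M^{-2})$ and $\lambda_n=\Theta(1)$, so the extreme eigenvalues do not distinguish the five behaviors.

As an example, take a long cycle with $s=\sigma=1$. The optimal parameter tends to $1/2$, and by (\ref{eq_cycle}) its per-node MSE tends to $1-2/(3\sqrt3)\approx0.615$. With $\beta=1$ we have $\aom=(\lambda_2\lambda_n)^{-1/2}\to\infty$. The two minimizers $r^{\pm1}(\lambda_2\lambda_n)^{-1/2}$ of MSE-UB, found in Appendix \ref{app_upper}, tend to $\infty$ and $0$. For all three of these choices the per-node MSE tends to $1$, which is the error of the raw observation.

\section{Conclusion}

We determined, up to absolute constants, the range of the MSE-optimal GLR parameter on every graph at every SNR, and the largest number of its jumps for a given graph size and condition number. We also obtained exact high- and low-SNR asymptotics for each signal, and the dependence on dimension for random signals on lattices. As in \cite{ChenLiu}, the parameter studied here depends on the true signal, and we have not addressed its estimation from data. Our absolute constants are not optimized. The graphs with many jumps are weighted, and we do not know whether unweighted graphs attain the order $\kappa^{1/4}$.

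\section*{Supplementary Material}
\appendices

\section{Preliminaries and Proof of Theorem \ref{thm_basic}}\label{app_basic}

We use four facts throughout.

\emph{Realization.} Every list $0=\lambda_1<\lambda_2\le\dots\le\lambda_n$ is the Laplacian spectrum of a connected weighted graph. This is known (see \cite{Fallat} for the general problem), and the argument is short. Let $\mathbf\Pi_k$ be the orthogonal projector onto the zero-sum vectors supported on the first $k$ nodes. It is the Laplacian of a $k$-clique with weights $1/k$. The ranges of the $\mathbf\Pi_k$ are nested and have dimension $k-1$. Hence $\sum_i(\lambda_i-\lambda_{i-1})\mathbf\Pi_{n-i+2}$ is a Laplacian with the required spectrum.

\emph{Scaling and duality.} The function $R$ depends on $\alpha$ only through the products $\alpha\lambda_i$, so the spectrum may be normalized freely. Define the dual problem by the substitution
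\[
(\lambda_i,a,b,\theta,\alpha)\ \mapsto\ (1/\lambda_i,\,b,\,a,\,1/\theta,\,1/\alpha).
\]
It exchanges $q_i$ and $h_i$. Therefore $\widetilde R(1/\alpha)=R(\alpha)/\theta^2$ and $\widetilde F(1/\alpha)=1/F(\alpha)$, where a tilde marks the dual problem. The optimal parameters of the two problems are reciprocal. The dual spectrum has smallest element $1/\lambda_n$ and the same $\kappa$.

\emph{Stability.} The function $R$ is jointly continuous in $(\alpha,\theta,a,b)$, and $\alpha$ ranges over the compact set $[0,\infty]$. Hence, for any open $O\subset(0,\infty)$, the set of $(\theta,a,b)$ whose optimal parameters all lie in $O$ is open.

\emph{White noise.} Suppose $b_i=m_i/\sum_jm_j$ with positive integers $m_i$. Realize the spectrum in which $\lambda_i$ is repeated $m_i$ times, and put the signal weight $a_i$ on one of its copies. White noise on this graph gives the same function $R$. Such vectors $b$ are dense in the probability simplex.

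We now prove Theorem \ref{thm_basic}. Let $V(\alpha)=\sum_ib_ih_i^2$, which is strictly decreasing. Since $\alpha q_i'=-\alpha h_i'=q_ih_i$,
\begin{equation}\label{eq_der}
R'(\alpha)=|V'(\alpha)|\,\big(F(\alpha)-\theta^2\big).
\end{equation}
We have $F\to0$ as $\alpha\to0$ and $F\to\infty$ as $\alpha\to\infty$. So neither endpoint is optimal, and $F(\alpha^*)=\theta^2$.

By (\ref{eq_F}), $\alpha^*\le\theta^2\max_{i,j}\lambda_ih_i^3/(\lambda_j^2h_j^3)$. If $\lambda_i\ge\lambda_j$, then $h_i\le h_j$ and the ratio is at most $\lambda_i/\lambda_j^2$. Otherwise $h_i/h_j\le\lambda_j/\lambda_i$ and the ratio is at most $\lambda_j/\lambda_i^2$. This gives the upper bound in (\ref{eq_crude}), and duality gives the lower bound.

Finally, let $\alpha$ and $\alpha'$ be optimal at $\theta<\theta'$. Adding their two optimality inequalities gives $(\theta'^2-\theta^2)(V(\alpha')-V(\alpha))\le0$, so $\alpha'\ge\alpha$. Equality is impossible because $F(\alpha)\ne F(\alpha')$.

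\section{Proof of Theorem \ref{thm_law}}\label{app_law}

The quantity $\alo(\theta)$ is the reciprocal of the upper envelope of the dual problem. It therefore suffices to prove the claims about $\aup=\aup(\theta)$. Normalize $\lambda_2=1$, so that $\lambda_n=\kappa$ and $q_2=\alpha h_2$. For $x=\alpha\lambda_i$ we will use
\begin{equation}\label{eq_kernel}
\tfrac18\min\{x,x^{-2}\}\ \le\ q_ih_i^2=\frac{x}{(1+x)^3}\ \le\ \min\{x,x^{-2}\}.
\end{equation}

\emph{Part (i).} For $\theta\ge1$ the claim follows from (\ref{eq_crude}). Let $\theta<1$ and let $\alpha$ be optimal. Then
\[
\Big(\sum_ia_iq_i\Big)^2\le\sum_ia_iq_i^2\le R(\alpha)\le R(0)=\theta^2,
\]
so $h_2\ge\sum_ia_ih_i\ge1-\theta$. Using $q_i\ge q_2$ and $F(\alpha)=\theta^2$, we get
\begin{equation}\label{eq_key}
(1-\theta)\,\alpha^2h_2^2\ \le\ \sum_ia_iq_i^2h_i\ =\ \theta^2\sum_ib_iq_ih_i^2\ \le\ \theta^2\max_iq_ih_i^2 .
\end{equation}
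Since $q_ih_i^2\le h_2^2$, it follows that $\alpha\le\theta/\sqrt{1-\theta}$. Together with (\ref{eq_crude}), this settles $1/2<\theta<1$.

If $\theta\le1/2$, the left side of (\ref{eq_key}) is at least $\alpha^2/8$. By (\ref{eq_kernel}), a maximizing index $i$ satisfies both $\alpha\le8\theta^2\lambda_i$ and $\alpha^4\le8\theta^2/\lambda_i^2$. Hence $\alpha\le8\aup$.

\emph{Part (ii) for $\theta\le1/2$.} Let $i$ attain the maximum in the definition of $\aup$, and take the profile $(\delta_2,\delta_i)$. Every optimal $\alpha$ satisfies
\[
\alpha^2\ \ge\ q_2^2h_2\ =\ \theta^2q_ih_i^2\ \ge\ \tfrac18\theta^2\min\{\alpha\lambda_i,(\alpha\lambda_i)^{-2}\}.
\]
Thus $\alpha\ge\theta^2\lambda_i/8$ or $\alpha^4\ge\theta^2/(8\lambda_i^2)$. In either case $\alpha\ge\aup/8$.

\emph{Part (ii) for $\theta>1/2$.} Take $a=p\delta_2+(1-p)\delta_n$ and $b=\delta_2$. Then
\begin{equation}\label{eq_mix}
F(\alpha)=\alpha\Big[p+(1-p)\frac{\kappa^2(1+\alpha)^3}{(1+\alpha\kappa)^3}\Big],
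\qquad\text{so}\qquad
F(\alpha)\le\alpha\Big(p+\frac8\kappa\Big)\ \text{ for }\alpha\ge1 .
\end{equation}
The choice $p=1$ gives $\alpha^*=\theta^2$, which suffices when $\aup\le120\theta^2$. Assume from now on that $\aup>120\theta^2$. Then $\aup>30$, and $\kappa>120$ because $\aup\le\theta^2\kappa$.

Suppose first that $\theta\le1$, and set $p=3/\aup<1/10$. The definition of $\aup$ gives $\kappa\ge\aup$ and $1-\theta^2\le2(1-\theta)\le2/\aup^2$. We show that no $\alpha\le1$ is optimal. For such $\alpha$, put $x=\alpha\kappa$ and
\[
\Delta=\tfrac9{10}q_n^2-(1-h_2^2),
\qquad\text{where}\quad q_n=\frac{x}{1+x},\quad 1-h_2^2\le\min\Big\{\frac{2x}\kappa,\frac34\Big\}.
\]
There are three ranges.
\begin{itemize}
\item If $x\le1$, then $\Delta\ge\frac9{40}x^2-\frac{2x}\kappa\ge-\frac5{\kappa^2}$.
\item If $1\le x\le11$, then $q_n^2\ge\frac{11}{144}x$, so $\Delta\ge x\big(\frac{11}{160}-\frac2\kappa\big)>0$.
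\item If $x\ge11$, then $\Delta\ge\frac9{10}\cdot\frac{121}{144}-\frac34>0$.
\end{itemize}
Consequently, for all $\alpha\le1$,
\[
R(\alpha)\ \ge\ \theta^2(1+\Delta)\ \ge\ (1-2/\aup^2)(1-5/\aup^2)\ \ge\ 1-7/\aup^2 .
\]
On the other hand, bounding $q_n$ by $1$ gives
\[
R(\theta^2/p)\ \le\ 1-p+\frac{p\theta^2}{p+\theta^2}\ =\ 1-\frac{p^2}{p+\theta^2}\ <\ 1-8/\aup^2 .
\]
Every optimal parameter therefore exceeds $1$. Now (\ref{eq_mix}) yields $\alpha^*\ge\theta^2/(p+8/\kappa)\ge\theta^2\aup/11\ge\aup/44$.

If $\theta>1$, use the profile just constructed for $\theta=1$, which has $p=3/\kappa$. That construction applies because $\aup(1)=\kappa>120$. By the monotonicity in Theorem \ref{thm_basic}, all optimal parameters still exceed $1$. Then (\ref{eq_mix}) gives $\alpha^*\ge\theta^2\kappa/11=\aup/11$.

\emph{Part (iii).} Apply stability with $O=(\aup/121,\infty)$, and replace $b$ by a nearby positive rational vector. The white-noise construction of Appendix \ref{app_basic} preserves the set of distinct eigenvalues, and hence preserves $\aup$. For the other bound use $O=(0,121\alo)$.

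\section{Proof of Theorem \ref{thm_jump}, Parts (i) and (ii)}\label{app_upper}

\emph{Reduction to zeros of $F'$.} At a jump level, let $\alpha_-<\alpha_+$ be the extreme optimal parameters. The bound $\alpha_+/\alpha_-\le\kappa^3$ follows from (\ref{eq_crude}). Since $R(\alpha_-)=R(\alpha_+)$, Rolle's theorem and (\ref{eq_der}) give a third solution of $F=\theta^2$ between them. So $F'$ has at least two distinct zeros in $(\alpha_-,\alpha_+)$. By Theorem \ref{thm_basic}, these intervals are disjoint for different jump levels. The number of jump levels is thus at most half the number of positive zeros of $F'$.

After clearing denominators in (\ref{eq_F}), $F=\alpha X/Y$ with polynomials $X,Y$ of degree at most $3(n-2)$. As $F$ is not constant, $F'$ has at most $6(n-2)$ positive zeros. This proves the bound $3n$.

Differentiating (\ref{eq_F}) gives $F'=D/(\sum_jb_j\lambda_jh_j^3)^2$, where
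\begin{equation}\label{eq_D}
D(\alpha)=\sum_{i,j}a_ib_j\lambda_i^2\lambda_j\,h_i^3h_j^3\,(1-3q_i+3q_j),
\qquad
D(0)=\sum_{i,j}a_ib_j\lambda_i^2\lambda_j>0 .
\end{equation}

\emph{The case $\kappa\le4$.} We have
\[
q_i-q_j\ \le\ q_n-q_2=\frac{\lambda_n-\lambda_2}{\alpha^{-1}+\lambda_2+\lambda_n+\alpha\lambda_2\lambda_n}\ \le\ \frac{\sqrt\kappa-1}{\sqrt\kappa+1}\ \le\ \frac13 ,
\]
and $q_n-q_2=1/3$ is possible only at $\alpha=(\lambda_2\lambda_n)^{-1/2}$. Hence $D$ has at most one positive zero, and there is no jump level.

\emph{The bound $20\kappa^{1/4}$.} Normalize $\lambda_n=1$, and substitute $\alpha=\zeta^2-1$ with $\zeta$ in the half-plane $\operatorname{Re}\zeta>1/2$. With $\gamma_j=\sqrt{1/\lambda_j-1}\ge0$,
\[
q_j=\frac{(\zeta-1)(\zeta+1)}{(\zeta+\mathrm i\gamma_j)(\zeta-\mathrm i\gamma_j)} .
\]
Both factors in the denominator have modulus greater than $1/2$. Their average is $\zeta$, so one of them has modulus at least $|\zeta|\ge|\zeta-1|$. Hence
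\[
|q_j|\le2|\zeta+1|,\qquad |h_j|\le3|\zeta+1|,\qquad |1-3q_i+3q_j|\le13|\zeta+1| .
\]
By (\ref{eq_D}), the function
\[
f(\zeta)=\frac{D(\zeta^2-1)}{13\cdot3^6\,D(0)\,(\zeta+1)^7}
\]
is analytic and bounded by $1$ on the half-plane. Moreover, $f(1)=(13\cdot3^6\cdot2^7)^{-1}>e^{-14.1}$.

Let $\alpha_k$ be the distinct positive zeros of $D$, and put $\zeta_k=\sqrt{1+\alpha_k}$. The map $\zeta\mapsto(\zeta-\zeta_k)/(\zeta+\zeta_k-1)$ sends the half-plane conformally onto the unit disc. By the Schwarz lemma, dividing $f$ by each of these factors in turn preserves the bound $1$. Evaluating at $\zeta=1$ gives
\[
e^{-14.1}<f(1)\le\prod_k(1-1/\zeta_k)\le\exp\Big(-\sum_k1/\zeta_k\Big).
\]
In the original normalization this says
\[
\sum_k(1+\alpha_k\lambda_n)^{-1/2}<14.1 .
\]
A zero with $\alpha_k\le(\lambda_2\lambda_n)^{-1/2}$ has $1+\alpha_k\lambda_n\le2\sqrt\kappa$. There are therefore at most $14.1\sqrt2\,\kappa^{1/4}<20\kappa^{1/4}$ such zeros. Since $\widetilde F(1/\alpha)=1/F(\alpha)$, duality gives the same bound for the zeros with $\alpha_k\ge(\lambda_2\lambda_n)^{-1/2}$. So $F'$ has at most $40\kappa^{1/4}$ positive zeros, which completes part (i).

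\emph{Part (ii).} Normalize $\lambda_n=c$ and $\lambda_2=1/c$, where $c=\sqrt\kappa>2$. For the profile $(\delta_n,\delta_2)$ we have $F(\alpha)=\alpha(c+\alpha)^3/(1+c\alpha)^3$. Hence
\[
F(\alpha)-1=\frac{(\alpha^2-1)\big(\alpha^2-(c^3-3c)\alpha+1\big)}{(1+c\alpha)^3}.
\]
As $c^3-3c>2$, the positive roots are $1/r<1<r$. By (\ref{eq_der}), the local minima of $R$ at $\theta=1$ are exactly $1/r$ and $r$. At this level $R(\alpha)=R(1/\alpha)$, so both are optimal.

\section{Proof of Theorem \ref{thm_jump}, Part (iii)}\label{app_lower}

\emph{Step 1: a criterion for jumps.} Call a profile \emph{$N$-separated} if there are disjoint open sets $O_1,\dots,O_N\subset(0,\infty)$ and levels $\theta_1<\dots<\theta_N$ with two properties:
\begin{itemize}
\item for every $\theta\in[\theta_1,\theta_N]$, all optimal parameters lie in $\bigcup_lO_l$;
\item for $\theta=\theta_k$, all optimal parameters lie in $O_k$.
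\end{itemize}
Such a profile has at least $N-1$ jump levels. Indeed, consider the set of $\theta\in[\theta_k,\theta_{k+1}]$ whose optimal parameters all lie in $O_k$, and the set of those whose optimal parameters all lie in $\bigcup_{l\ne k}O_l$. These sets are disjoint, are relatively open by stability, and contain $\theta_k$ and $\theta_{k+1}$, respectively. By connectedness some $\theta\in(\theta_k,\theta_{k+1})$ belongs to neither, and it is a jump level.

By stability and the compactness of $[\theta_1,\theta_N]$, being $N$-separated survives small perturbations of the profile.

\emph{Step 2: a very flat minimum.} Let $N\ge2$. Let $t_j\in(0,1)$ and $w_j>0$, $1\le j\le N$, be the nodes and weights of Gauss--Legendre quadrature on $[0,1]$. We use two classical facts \cite[Sec. 3.4 and Theorem 6.21.2]{Szego}. The rule is exact for polynomials of degree at most $2N-1$. Also, $t_j=\cos^2(\varphi_j/2)$ with
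\[
\frac{(2j-1)\pi}{2N+1}\le\varphi_j\le\frac{2j\pi}{2N+1}.
\]
Take as nonzero eigenvalues the $N$ distinct numbers $\ell_j=t_j/(1-t_j)=\cot^2(\varphi_j/2)$. Their condition number satisfies
\begin{equation}\label{eq_kappa}
\kappa\le\cot^4\frac{\pi}{4N+2}\le\Big(\frac{4N+2}{\pi}\Big)^4\le(2N)^4 .
\end{equation}
In Steps 2 and 3, $j$ runs over $1,\dots,N$, and
\[
h_j=\frac1{1+\alpha\ell_j},\qquad q_j=1-h_j,\qquad \Omega(\alpha)=\prod_j(1+\alpha\ell_j)^2 .
\]
For $\alpha>0$ we have $\int_0^1\alpha\,(1+(\alpha-1)t)^{-2}\,dt=1$. The quadrature error for this integral is
\[
E(\alpha)=1-\sum_j\frac{w_j\,\alpha}{(1+(\alpha-1)t_j)^2}=1-2\sum_jc_jq_jh_j,
\qquad c_j=\frac{w_j}{2t_j(1-t_j)}>0 .
\]
The coefficient of $(\alpha-1)^k$ in the expansion of $(1+(\alpha-1)t)^{-2}$ is a multiple of $t^k$. By exactness, $E$ vanishes to order at least $2N$ at $\alpha=1$. But $\Omega E$ is a polynomial of degree at most $2N$ that equals $1$ at $\alpha=0$. Hence $\Omega E=(\alpha-1)^{2N}$. Since $q_j^2+h_j^2=1-2q_jh_j$, we obtain
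\begin{equation}\label{eq_flat}
\frac{(\alpha-1)^{2N}}{\Omega(\alpha)}=1-\sum_jc_j+\sum_jc_jq_j^2+\sum_jc_jh_j^2 .
\end{equation}

\emph{Step 3: splitting the minimum.} By partial fractions, the functions $1,h_j,h_j^2$ form a basis of $\{p/\Omega:\deg p\le2N\}$. So do the functions $1,q_j^2,h_j^2$, because $q_j^2=1-2h_j+h_j^2$. Each real polynomial $p$ of degree at most $2N$ therefore has a unique expansion
\[
\frac p\Omega=C(p)+\sum_jA_j(p)\,q_j^2+\sum_jB_j(p)\,h_j^2 ,
\]
with coefficients linear in $p$. By (\ref{eq_flat}), all $A_j(p)$ and $B_j(p)$ are positive when $p$ is close to $(\alpha-1)^{2N}$.

Fix $0<z_1<\dots<z_N$ so close to $1$ that this positivity holds for $p_0=\prod_k(\alpha-z_k)^2$. Put
\[
V_0=\sum_jB_j(p_0)h_j^2,\qquad u_k=V_0(z_k),\qquad \eta_k=-2u_k .
\]
As $V_0$ is strictly decreasing, $\eta_1<\dots<\eta_N$. Let $\psi$ be the polynomial of degree less than $N$ with $\psi(z_k)=u_k^2\,\Omega(z_k)$ for all $k$. The function $G_k=\psi/\Omega+\eta_kV_0$ satisfies
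\[
G_k(z_l)-G_k(z_k)=(u_l-u_k)^2>0\qquad(l\ne k).
\]
Choose disjoint open intervals $O_l\ni z_l$ in $(0,\infty)$ and a number $\tau>0$ such that $G_k\ge G_k(z_k)+\tau$ on $O_l$ whenever $l\ne k$.

For small $\varepsilon>0$, let $p_\varepsilon=p_0+\varepsilon\psi$ and $V_\varepsilon=\sum_jB_j(p_\varepsilon)h_j^2$. Take the profile with $a_j$ proportional to $A_j(p_\varepsilon)>0$ and $b_j$ proportional to $B_j(p_\varepsilon)>0$. Parametrize the noise level by
\[
\theta^2=(1+\varepsilon\eta)\,\frac{\sum_jB_j(p_\varepsilon)}{\sum_jA_j(p_\varepsilon)},\qquad \eta\in[\eta_1,\eta_N].
\]
Up to a positive factor and an additive constant, $R$ equals
\[
\Phi_\eta=\frac{p_0}{\Omega}+\varepsilon\Big(\frac\psi\Omega+\eta V_\varepsilon\Big).
\]
The function $p_0/\Omega$ is continuous and nonnegative on $[0,\infty]$ and vanishes only at the $z_k$. The term in parentheses is bounded uniformly in $\alpha$, $\eta$ and small $\varepsilon$. So for small $\varepsilon$, all minimizers of $\Phi_\eta$ lie in $\bigcup_lO_l$ for every $\eta\in[\eta_1,\eta_N]$.

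Decrease $\varepsilon$ until $|\eta_k|\sup_\alpha|V_\varepsilon-V_0|<\tau/2$ for all $k$. For $\alpha\in O_l$ with $l\ne k$, we then have
\[
\Phi_{\eta_k}(\alpha)-\Phi_{\eta_k}(z_k)>\varepsilon\big(G_k(\alpha)-G_k(z_k)-\tau\big)\ge0 .
\]
Thus all minimizers at $\eta=\eta_k$ lie in $O_k$, and the profile is $N$-separated.

\emph{Step 4: counting.} Let $m=\min\{n,K^{1/4}\}$. If $m\le6$, one jump is enough, and part (ii) provides it on any $n$-node graph with $\kappa=K$. By monotonicity that profile is $2$-separated: in the normalization of part (ii), take $O_1=(0,1)$, $O_2=(1,\infty)$, $\theta_1=1/2$ and $\theta_2=2$.

If $m>6$, take $N=\min\{n-1,\lfloor K^{1/4}/2\rfloor\}$. Then $\kappa\le K$ by (\ref{eq_kappa}), and $N-1\ge m/2-2\ge m/6$. To obtain exactly $n$ nodes, repeat one eigenvalue and give the extra copies zero weight.

For the white-noise claim, start from any $n\ge\max\{3,K^{1/4}\}$ and perturb $b$ to a positive rational vector. The profile remains separated by Step 1, and the construction of Appendix \ref{app_basic} does not change $\kappa$.

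\section{Proofs of the Corollaries}\label{app_cor}

\emph{Corollary \ref{cor_fixed}.} By (\ref{eq_F}), $\alpha^*/\alpha_{\rm H}$ is a quotient of two weighted averages of the numbers $h_i^3\in[h_n^3,1]$. By (\ref{eq_crude}), $1/h_n=1+\alpha^*\lambda_n\le1+\kappa^2\theta^2$. This proves the first bound. The second is its dual, because $\widetilde\alpha_{\rm H}=1/\alpha_{\rm L}$.

\emph{Corollary \ref{cor_multi}.} Averaging replaces $\bSig$ by $\bSig/T$. This keeps the profile and divides both $\theta^2$ and $\alpha_{\rm H}$ by $T$. Now apply Theorem \ref{thm_law}, Corollary \ref{cor_fixed} and $\log(1+x)\le x$.

\emph{Corollary \ref{cor_band}.} Let $k\in\mathcal A$ satisfy $\lambda_k=\lambda_{\mathcal A}$, and normalize $\lambda_k=1$. On the support of $a$ we have $q_i\ge q_k$. Hence $h_k\ge1-\theta\ge1/2$, and (\ref{eq_key}) holds with $h_k$ in place of $h_2$. The two arguments for $\theta\le1/2$ in Appendix \ref{app_law} now apply unchanged, the second with the profile $(\delta_k,\delta_i)$.

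\emph{Corollary \ref{cor_random}.} Here $F(\alpha)/\alpha$ is the mean of $\lambda_i$ under weights proportional to $\lambda_ih_i^3$. Its derivative in $\alpha$ is $-3$ times the covariance of $\lambda_i$ and $\lambda_ih_i$ under the same weights. This covariance is nonnegative, since $\lambda/(1+\alpha\lambda)$ increases with $\lambda$. As $\alpha^*$ increases with $\theta$, the ratio $\alpha^*/\theta^2=\alpha^*/F(\alpha^*)$ is nondecreasing. Its limits are given by Corollary \ref{cor_fixed} with the uniform profile.

\emph{Corollary \ref{cor_cost}.} As $\theta\to0$, (\ref{eq_om}) gives $\aom\sim\beta\theta/\lambda_n$, so $q_i/\theta\to\beta\lambda_i/\lambda_n$ and $h_i\to1$. As $\theta\to\infty$, it gives $\aom\sim\beta\theta/\lambda_2$, so $q_i\to1$ and $\theta h_i\to\lambda_2/(\beta\lambda_i)$. Substitute these limits into (\ref{eq_R}), and use $R(0)=\theta^2$ and $R(\infty)=1$.

\section{Proof of Theorem \ref{thm_torus}}\label{app_torus}

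The eigenvalues of the torus are $\sum_{l=1}^d4\sin^2(\pi k_l/M)$ with $0\le k_l<M$. As $M\to\infty$, the empirical distribution of the nonzero ones converges weakly to the law $\nu$ of $\sum_{l=1}^d4\sin^2(\xi_l/2)$, where $\xi$ is uniform on $[-\pi,\pi]^d$. Thus $R$ converges pointwise on $[0,\infty]$ to
\[
R_\infty(\alpha)=\int\big[(1-h)^2+\theta^2h^2\big]\,d\nu(\lambda),\qquad h=\frac1{1+\alpha\lambda}.
\]
The bias and variance parts are each monotone in $\alpha$. Their limits are continuous on $[0,\infty]$, because $\nu$ has no atom at $0$. The convergence is therefore uniform, and $\alpha_d(\theta)$ minimizes $R_\infty$.

\emph{The case $d=1$.} Here
\[
g:=\int h\,d\nu=\frac1{2\pi}\int_{-\pi}^{\pi}\frac{d\xi}{1+2\alpha-2\alpha\cos\xi}=(1+4\alpha)^{-1/2}.
\]
Since $h^2=\partial_\alpha(\alpha h)$, we get $\int h^2d\nu=(g+g^3)/2$, and so
\begin{equation}\label{eq_cycle}
R_\infty=1-2g+\tfrac12(1+\theta^2)(g+g^3).
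\end{equation}
This is strictly convex in $g\in[0,1]$. If $\theta^2\ge3$, the minimum is at $g=0$, that is, at $\alpha=\infty$. Otherwise it is at $g^2=(3-\theta^2)/(3+3\theta^2)$, that is, at $\alpha=\theta^2/(3-\theta^2)$.

\emph{The case $d\ge2$.} Put $I_k=\int\lambda^kh^3d\nu$ and $F_\infty=\alpha I_2/I_1$. As in (\ref{eq_der}), $R_\infty'$ has the sign of $F_\infty-\theta^2$. Substitute $y_l=2\sin(\xi_l/2)$, so that $\lambda=|y|^2$ and $d\xi=\prod_l(1-y_l^2/4)^{-1/2}dy$. This shows that on $(0,1]$ the density of $\nu$ lies between $c\lambda^{d/2-1}$ and $c\lambda^{d/2-1}(1+C\lambda)$, with $c,C>0$ depending only on $d$. The range $\lambda>1$ contributes $\Theta(\alpha^{-3})$ to each $I_k$. Hence, as $\alpha\to\infty$,
\[
I_k=c\,\alpha^{-k-d/2}\int_0^\alpha\frac{x^{k+d/2-1}}{(1+x)^3}\big(1+O(x/\alpha)\big)\,dx+\Theta(\alpha^{-3}),
\]
where the $O$ term is nonnegative.

For $d=2$ this gives $I_1=c\alpha^{-2}\big(\frac12+O(\alpha^{-1}\log\alpha)\big)$ and $I_2=c\alpha^{-3}(\log\alpha+O(1))$. For $d\ge3$ it gives $I_2=\Theta(\alpha^{-3})$, while $I_1$ has order $\alpha^{-5/2}$, $\alpha^{-3}\log\alpha$ and $\alpha^{-3}$ for $d=3$, $d=4$ and $d\ge5$, respectively. Therefore
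\[
F_\infty(\alpha)=
\begin{cases}
2\log\alpha+O(1), & d=2,\\
\Theta(\sqrt\alpha), & d=3,\\
\Theta(\alpha/\log\alpha), & d=4,\\
\Theta(\alpha), & d\ge5 .
\end{cases}
\]
In each case $F_\infty$ is continuous on $[0,\infty)$, vanishes at $0$, and tends to infinity. So every minimizer of $R_\infty$ is finite, solves $F_\infty(\alpha)=\theta^2$, and tends to infinity with $\theta$. Inverting the four estimates gives the stated orders.

\end{document}
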